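# Group Testing without False Positives: a sharp density threshold for the counting bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-adaptive group testing of $N$ items, a uniformly random $K$ of which are defective. With high probability (w.h.p.), the decoder must output a $1-o(1)$ fraction of the defective items and no other item. We treat the range $K=o(N)$, $K=N^{1-o(1)}$, where $K\log\frac NK$ and $K\log N$ differ in order. For noiseless tests we show that the counting bound of $(1+o(1))K\log_2\frac NK$ tests is attainable if and only if $\ln\frac NK\ge(1-o(1))\sqrt{2\log_2N}$. The lower bound holds for every test design and every decoder. The matching scheme is explicit and decodes in time $O(N\log\frac NK)$. When each outcome is flipped independently with a fixed probability $q\in(0,\frac12)$, we show that the optimal number of tests in this range is $(e+o(1))K\ln N/\big((1-2q)\ln\frac{1-q}{q}\big)$. Thus $O(K\log\frac NK)$ noisy tests do not suffice.

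## I. Introduction

In Group Testing (GT), pools of items are tested together, and a test is positive when its pool contains a defective item. The problem goes back to Dorfman [1]; see [2] for a survey. We study the non-adaptive version, in which all $m$ pools are fixed in advance. Recovering almost all of the $K$ defective items requires $(1-o(1))K\log_2\frac NK$ tests. This is the *counting bound*.

Whether the bound is attainable depends on the guarantee. For *exact* recovery, the optimal constant for $K=\Theta(N^\theta)$ was found in [3], and the optimal order for general $K$ is $\min\{K\log N,N\}$ [4]. For *two-sided approximate* recovery, which tolerates $o(K)$ errors of each kind, the counting bound is attainable [5], [6]. With noise, $O(K\log\frac NK)$ tests still give two-sided approximate recovery for all $K=o(N)$ [7].

The SAFFRON scheme of Lee, Pedarsani and Ramchandran [8] gives a third guarantee: it may miss a small fraction of the defective items, but w.h.p. it outputs no false positive. Vem, Janakiraman and Narayanan [9] made its graph right-regular and reduced the number of tests from $O(K\log N)$ to $O(K\log\frac NK)$. Their abstract states this for all $K=o(N)$, with or without noise. Their approximate recovery theorems, however, assume that $N/K$ is at least a fixed power of $N$, and then the two orders coincide.

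The closest later work is by McMorrow and Scarlett [10], who call this guarantee SUBSET. For noiseless tests and $K=\Theta(N^\theta)$ with fixed $\theta<1$, they attain the counting bound with an exponential-time decoder. So in that range, forbidding false positives is free. They leave aside $K=N^{1-o(1)}$, which is exactly where the saving announced in [9] would change the order. We know of no earlier lower bound for noiseless SUBSET recovery beyond the counting bound.

### Our Contributions

We show that forbidding false positives stops being free inside this range, and we locate the point. Let $K=o(N)$ and $K=N^{1-o(1)}$, and put
$$L=\ln\frac NK,\qquad a=\lim\frac{\ln N}{L^2}\in[0,\infty].$$

- For noiseless tests, the counting bound is attainable without false positives if and only if $a\le\frac{\ln2}{2}$ (Theorem 11). The critical density is therefore $K/N=e^{-(1+o(1))\sqrt{2\log_2N}}$. No assumption is made on the design.
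- An explicit spatially coupled graph attains the bound up to this density, and gives an upper bound for every $a$ (Theorem 5).
- Under binary symmetric noise, we find the optimal number of tests, including the constant, over all designs (Theorem 12). It has order $K\log N$. Hence no scheme without false positives achieves the noisy $K\log\frac NK$ scaling of [9] for all $K=o(N)$.

For $a>\frac{\ln2}{2}$ we prove that the noiseless constant strictly exceeds that of the counting bound, but we do not determine it.

The spatial coupling, and the first pass of our decoder, follow Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [3]. Truncating degrees and examining well-separated items with a genie are also known devices [3], [4], [11]. The main new tool is Lemma 10, which applies to any design operating at the counting bound. Its choice of scales is an energy-increment argument of the kind used for the strong regularity lemma [12].

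## II. Problem Statement

A design is a bipartite graph between $N$ items and $m$ tests, and we identify a test with its set of items. For a set $T$ of items, $y(T)\in\{0,1\}^m$ marks the tests that meet $T$. The defective set $S$ is a uniformly random $K$-subset, with indicator vector $x$. Until Sec. VI the decoder observes $Y=y(S)$.

Throughout, $p=K/N\to0$ and $L=o(\ln N)$. In particular $1/p=K^{o(1)}$ and $\ln K\sim\ln N$. We assume that the limit $a$ exists, as it does along a subsequence.

**Definition 1 (Subset scheme).** A *subset scheme* is a sequence of designs and decoders whose output $\hat S$ satisfies $\hat S\subseteq S$ and $|\hat S|\ge(1-o(1))K$ w.h.p. Let $c^*$ be the infimum of the constants $c$ for which a subset scheme with $m\le(c+o(1))KL$ exists.

A diagonal argument shows that the infimum is attained. It also shows that $c^*$ is unchanged if we instead require every fixed error floor $\epsilon>0$ to be reachable, as in [8], [9]. Random designs do not help, since we may fix the best realization. The counting bound reads $c^*\ge1/\ln2$.

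Most calculations use the *i.i.d. prior*, under which the $x_i$ are independent Bernoulli$(p)$ variables. Entropies are in nats, and $h$ is the binary entropy function. The *deficiency* of a random vector $X\in\{0,1\}^n$ is
$$\operatorname{def}(X)=n\ln2-H(X).$$
It can only decrease when coordinates are deleted. We often use
$$2b^2\le\ln2-h(\tfrac12+b)\le4b^2.\tag{1}$$

## III. Review: regular-SAFFRON and Definite Defectives

The scheme of [9] places each item in a constant number of bins of size $\Theta(N/K)$ and tests each bin with a signature of $j$ sections. The number of tests is proportional to $jKL$. A bin returns a wrong index with probability $O((K/N)^{j-1})$, and the union bound over the bins requires $K=o(N^{1-1/j})$. This forces $jL\ge\ln N$.

An item is *covered* by a vector in $\{0,1\}^m$ if the vector equals $1$ on all tests of that item. When no vector is named, we mean $Y$. A test is *private* to $i$ if $i$ is its only defective item. The Definite Defectives (DD) decoder [13] outputs each item that is the only covered item of some positive test, so it never makes a false positive. With suitable designs it finds almost all defective items from about $KL/\ln^22$ tests [2, Sec. 5.1], [14].

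The following heuristic explains the threshold. At the counting bound, a typical defective item $i$ has about $L/2$ private tests. Each contains about $p^{\ln2-1}$ covered non-defective items. The outcomes can be explained without $i$ by declaring one such item defective in every private test, at a cost of $p^{\ln2}$ in likelihood per test. So $i$ is non-defective with posterior probability about $\exp(-\frac{\ln2}{2}L^2)$. To output $K$ items safely, this must be below $1/K$.

## IV. Proposed Scheme

Fix $z\in(0,1)$, $c>0$ and positive integers $w,Q$. Put $d=\ln(1/z)$, and choose multiples $\ell\sim cdL$ and $r\sim d/p$ of $w$.

**Definition 2 (Coupled regular design).** The base graph has item blocks $1,\dots,Q$, each of $r/w$ items, and test groups $1,\dots,Q+w-1$, each of $\ell/w$ tests. A test in group $j$ contains all items of the blocks numbered $j-w+1,\dots,j$. Take a lift of this graph with girth greater than $4Q+8$. The design consists of as many disjoint copies of the lift as fit into the $N$ items.

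**Lemma 3 (Girth).** There is an explicit such lift with $(\ell r)^{O(1)}=N^{o(1)}$ vertices.

*Proof.* We use the method of Margulis [15]. The matrix $X=\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and its transpose generate a free group. Number the base edges $e=1,\dots,E$. The matrices $g_e=X^eX^TX^{-e}$ are then free generators of a subgroup, and their entries are $O(E^2)$.

A nonempty reduced word of length at most $4Q+8$ in the $g_e$ is not the identity and has entries $E^{O(1)}$. For a suitable prime $P=E^{O(1)}$, no such word is the identity modulo $P$. For each base edge $e=(i,t)$ and each $g\in SL_2(\mathbb F_P)$, join $(i,g)$ to $(t,gg_e)$. A short cycle in this lift would give a short reduced word equal to the identity. ∎

Only $o(K)$ items are left untested, and they are never output. The number of tests is
$$m\sim\Big(1+\frac{w-1}{Q}\Big)cKL.$$

### Decoding

Tests near the two ends of the chain lack some blocks. The decoder fills each such test up to size $r$ with its own dummy items, assigned to the missing blocks. It draws their statuses independently from Bernoulli$(p)$ and ORs them into the outcome. A dummy item always sends its true status as its message.

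For an item in block $b$, a test in group $b+k-1$ has *type* $k$, where $1\le k\le w$. Such a test contains $w-k$ blocks that precede $b$. Fix a small $\delta>0$. The decoder makes three passes, sending bits from items to tests.

1. Process the blocks in increasing order. Call a test $u$ of item $j$ *open* if $\xi_{v\to u}=0$ for all $v\in u$ in blocks preceding that of $j$. Set $\xi_{j\to t}=1$ if and only if all tests $u\ne t$ of $j$ are positive and, for each $k$, at least $(z^{1-k/w}-\delta)\ell/w$ of those of type $k$ are open.
2. Set $\zeta_{j\to t}=1$ if and only if at least $\delta\ell$ tests $u\ne t$ of $j$ are positive and have $\xi_{v\to u}=0$ for all $v\in u\setminus\{j\}$.
3. Output $i$ if and only if at least $(z-\delta)\ell$ tests $u$ of $i$ are positive and have $\zeta_{v\to u}=0$ for all $v\in u\setminus\{i\}$.

With counters at the vertices, this takes $O(N\ell)$ operations. Define
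$$g(z)=z\,(\ln z)^2\ln\frac1{1-z}.$$

**Lemma 4 (Decoder analysis).** Suppose $ch(z)>1$ and $c^2g(z)>a$. Take $w$ large and then $\delta$ small. Under the i.i.d. prior, a tested defective item is output with probability $1-o(1)$, and a non-defective item with probability $o(1/N)$.

*Proof.* Each decision depends on a ball of radius $2Q+4$, which is a tree. Hence, given the status of an item, the contributions of its different tests are independent.

*Pass 1.* We show by induction on the block that $\Pr(\xi_{j\to t}\ne x_j)=o(p)$. Since $r=O(1/p)$, all messages that a test receives from earlier blocks are correct with probability $1-o(1)$. So a test of type $k$ is open with probability $z^{1-k/w}+o(1)$. If $x_j=1$, the law of large numbers gives $\xi_{j\to t}=1$ with probability $1-o(1)$.

If $x_j=0$, a test of type $k$ is positive and not open with probability $1-z^{1-k/w}+o(1)$. It is positive and open with probability $z^{1-k/w}(1-z^{k/w})+o(1)$. Therefore
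$$\mathbb E\big[\mathbf 1\{\text{positive}\}\,(1-z^{k/w})^{-\mathbf 1\{\text{open}\}}\big]=1+o(1).$$
Markov's inequality for the product over the tests gives
$$\Pr(\xi_{j\to t}=1\mid x_j=0)\le\exp\Big(o(\ell)-\frac\ell w\sum_{k=1}^w(z^{1-k/w}-\delta)\ln\frac1{1-z^{k/w}}\Big).$$
Substituting $u=z^s$ and using $(h(u)/u)'=\ln(1-u)/u^2$, we find
$$\int_0^1z^{1-s}\ln\frac1{1-z^s}\,ds=\frac{h(z)}d.$$
So the exponent can be brought arbitrarily close to $-ch(z)L$, and the probability is $o(p)$.

*Pass 2.* Put $\beta=cd\ln\frac1{1-z}$. If $x_j=1$, each test counts toward $\zeta_{j\to t}$ with probability $z+o(1)$. Thus
$$\Pr(\zeta_{j\to t}=0\mid x_j=1)\le e^{h(\delta)\ell}(1-z+o(1))^{(1-\delta)\ell-1}\le e^{-(\beta-\delta')L},$$
where $\delta'\to0$ as $\delta\to0$. If $x_j=0$, each test counts with probability $o(1)$, so $\zeta_{j\to t}=1$ with probability at most $2^\ell\,o(1)^{\delta\ell}=o(p)$. In particular $\Pr(\zeta_{j\to t}\neq x_j)=o(p)$.

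*Pass 3.* If $x_i=1$, each test counts with probability $z+o(1)$, so $i$ is output w.h.p. If $x_i=0$, a test counts only if it contains a defective $v$ with $\zeta_{v\to u}=0$. Hence $i$ is output with probability at most
$$2^\ell\big(rp\,e^{-(\beta-\delta')L}\big)^{(z-\delta)\ell}=\exp\big(-((\beta-\delta')(z-\delta)cd+o(1))L^2\big).$$
Since $\beta zcd=c^2g(z)>a$, this is $o(1/N)$ for small $\delta$. ∎

**Theorem 5.** For noiseless tests with $K=o(N)$ and $K=N^{1-o(1)}$,
$$c^*\le\min\Big\{\frac1{\ln^22},\ \inf_{0<z<1}\max\Big\{\frac1{h(z)},\sqrt{\frac a{g(z)}}\Big\}\Big\}.$$
Every larger constant is achieved by an explicit design with decoding time $O(NL)$. In particular, $c^*\le1/\ln2$ when $a\le\frac{\ln2}2$.

*Proof.* We first pass from the i.i.d. prior to the uniform one. A decision depends on $n_0=N^{o(1)}$ items. For a pattern with $k$ defective items among these, the ratio of the uniform probability to the i.i.d. probability is
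$$\frac{\Pr(\mathrm{Bin}(N-n_0,p)=K-k)}{\Pr(\mathrm{Bin}(N,p)=K)}=O(1).$$
By Lemma 4, the expected numbers of false positives and of missed items are therefore $o(1)$ and $o(K)$. Taking $Q\gg w$ gives the second bound in the minimum.

For the first bound, take $z=\frac12$, $w=Q=1$ and $c>1/\ln^22$, and use DD. A non-defective item has all but a specified one of its tests positive with probability $(\frac12+o(1))^{\ell-1}=o(p)$. So each test of a defective item, independently, contains no other covered item with probability $\frac12-o(1)$. DD therefore finds the item w.h.p.

The last claim follows from $g(\frac12)=\frac12\ln^32$. ∎

Table I lists some values of the bound, rounded up.

| $a$ | $\le\frac{\ln 2}{2}$ | 0.4 | 0.5 | 0.6 | 0.7 | $\ge0.75$ |
|---|---|---|---|---|---|---|
| bound on $c^*$ | $1/\ln 2$ | 1.53 | 1.71 | 1.87 | 2.02 | $1/\ln^22$ |

*Table I: Upper bounds from Theorem 5.*

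## V. Lower Bound for Arbitrary Designs

### From ambiguity to false positives

Lemmas 6 and 7 hold both for noiseless tests and for the noisy tests of Sec. VI.

**Lemma 6 (Bounded degrees).** A subset scheme with $m=O(K\ln N)$ tests can be modified, using $o(K)$ extra tests, so that all tests have size at most $3\ln N/p$ and all items have degree $K^{o(1)}$.

*Proof.* A larger test misses $S$ with probability at most $N^{-3}$. Delete all such tests and let the decoder simulate them as containing a defective item.

Now only $O(K/\ln^2N)$ items have degree above $\ln^4N/p$. Remove these items from all pools, and test each of them individually $O(\ln N)$ times. W.h.p. this determines all their statuses, and the decoder can then simulate the original outcomes. ∎

From now on designs satisfy these bounds, and probabilities refer to the i.i.d. prior unless we say otherwise. For each item $i$, let $\mathcal N_i$ be a set consisting of $i$ and some of the items that share a test with $i$. Put
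$$\pi_i=\Pr\big(x_i=0\mid Y,\ (x_j)_{j\notin\mathcal N_i}\big).$$

**Lemma 7 (Ambiguous items).** Call $i$ *ambiguous* if $\pi_i\ge K^{-1+\delta}$, where $\delta>0$ is fixed. If the expected number of ambiguous defective items is $\Omega(K)$, then no subset scheme uses this design.

*Proof.* Let the expectation be at least $2\gamma K$. The value $\pi_i$ depends only on the tests meeting $\mathcal N_i$ and on their members. So the number of ambiguous defective items is a function of $K^{1+o(1)}$ independent variables, each of which can change it by at most $K^{o(1)}$. By McDiarmid's inequality, it is at least $\gamma K$ except with probability $\exp(-K^{1-o(1)})$.

Color the items with $\chi=K^{o(1)}$ colors so that items of the same color are at distance greater than $6$. Fix a color class $C$. Condition on $Y$, on the decoder's randomness, and on all statuses outside $\bigcup_{i\in C}\mathcal N_i$. This determines $\hat S$ and the values $\pi_i$ for $i\in C$. No test meets two of the sets $\mathcal N_i$, so the $x_i$ with $i\in C$ are conditionally independent, with $\Pr(x_i=0)=\pi_i$.

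Consequently, the probability that $\hat S\subseteq S$ and $\hat S$ contains at least $\gamma K/(2\chi)$ ambiguous items of $C$ is at most $\exp(-\gamma K^\delta/(2\chi))$. Summing over the colors,
$$\Pr\big(\hat S\subseteq S,\ |S\setminus\hat S|\le\gamma K/2\big)\le\exp(-K^{\Omega(1)}).$$
Since $\Pr(|S|=K)\ge1/(N+1)$, this probability also tends to zero under the uniform prior. ∎

In the rest of this section, tests are noiseless and $\mathcal N_i$ contains all items that share a test with $i$.

**Lemma 8 (Switching).** Suppose $L=O(\sqrt{\ln N})$, $u\le L$ and $M\le1/p$, and let $i$ have degree at most $\ln^3N$. Let $\mathcal E$ be the event that $i$ is defective, has at most $u$ private tests, and each of them contains at least $M$ other covered items. Outside an event of probability $p^2$, $\mathcal E$ implies
$$\pi_i\ge K^{-o(1)}(pM/2)^u.$$

*Proof.* Fix a value $\mathcal A$ of $(Y,(x_j)_{j\notin\mathcal N_i})$, and a set $S$ consistent with $\mathcal A$ and $\mathcal E$. Let $U$ be the set of covered items other than $i$ in the private tests of $i$. None of them is defective.

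If $J\subseteq U$ meets every private test of $i$, then $S_J=(S\setminus\{i\})\cup J$ is also consistent with $\mathcal A$. Moreover,
$$\frac{\Pr(S_J)}{\Pr(S)}=\Big(\frac p{1-p}\Big)^{|J|-1}\ge p^{|J|}(1-p)^{|U|-|J|}.$$
Summed over $J$, the right side is the probability that a random $p$-subset of $U$ meets every private test. By Harris' inequality, this is at least $(1-(1-p)^M)^u\ge(pM/2)^u$.

The pair $(S,J)$ can be recovered from $S_J$ and the list of private tests. There are at most $(1+\ln^3N)^L=K^{o(1)}$ such lists. Summing over $S$ gives
$$\pi_i\ge K^{-o(1)}(pM/2)^u\Pr(\mathcal E\mid\mathcal A).$$
Finally, $\mathcal E$ occurs together with $\Pr(\mathcal E\mid\mathcal A)<p^2$ with probability at most $p^2$, and $p^2=K^{-o(1)}$. ∎

### Designs at the counting bound

**Lemma 9 (Outcome entropy).** If a subset scheme has $m=O(KL)$, then $H(Y)\ge(1-o(1))KL$.

*Proof.* Let $S^*$ be a uniform $K$-subset and $Y^*=y(S^*)$. We may assume $|\hat S|\le K$. On input $Y^*$, the decoder then makes $o(K)$ errors in expectation, so $H(S^*\mid Y^*)\le Nh(o(p))=o(KL)$. Hence $H(Y^*)\ge(1-o(1))KL$.

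Couple $S$ and $S^*$ so that $\mathbb E|S\triangle S^*|\le\sqrt K$. Then $Y$ and $Y^*$ differ in at most $K^{1/2+o(1)}$ places in expectation, and their entropies differ by $o(KL)$. ∎

Suppose now that a subset scheme meets the counting bound. By Lemma 9,
$$m\ln2\sim KL\qquad\text{and}\qquad\operatorname{def}(Y)=o(m).\tag{2}$$
It follows that all but $o(m)$ tests satisfy $\Pr(Y_t=0)=\frac12+o(1)$, uniformly. We call these tests *balanced*. They have size $(\ln2+o(1))/p$.

Give each item an independent Poisson process of rate $\ln\frac1{1-p}$, and let $S_I$ be the set of items with a point in the interval $I$. We take $S=S_{[0,1]}$. For a constant $\sigma\le\frac12$, put
$$Z=y(S_{[0,1-\sigma]}).$$
Since $H(Y)\le H(Z)+H(S_{(1-\sigma,1]})$ and the last term is $(\sigma+o(1))KL$, we have $\operatorname{def}(Z)\le\sigma m$ for large $N$.

We want to treat $Z$ as independent noise acting on the remaining $\sigma K$ defective items. The difficulty is that those items carry only about $\sigma KL$ nats, which is the same order as the deficiency of $Z$. The next lemma shows that discarding a few tests removes almost all of this deficiency.

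**Lemma 10 (Discarding tests).** Assume (2). Let $G$ contain each test independently with probability $1-\eta$. For all $\eta,\gamma\in(0,1)$ there is a constant $\sigma>0$ such that, for large $N$,
$$\mathbb E_G\operatorname{def}(Z_G)\le\gamma\sigma m.$$

*Proof.* All conditional probabilities below are also conditioned on $G$. Write $\langle X\rangle=\frac1m\mathbb E\sum_{t\in G}X_t$.

*Step 1: $Z$ is nearly unpredictable.* Put $f_t=\Pr(Z_t=1\mid Z_{G\setminus\{t\}})$ and $\phi_t=|f_t-\frac12|$. The chain rule, with the tests of $G$ listed first, gives
$$\operatorname{def}(Z)\ge\sum_{t\notin G}\big(\ln2-H(Z_t\mid Z_G)\big).$$
The variable $f_t$ is independent of whether $t\in G$. Averaging over $G$ and using (1), we obtain
$$\langle\phi^2\rangle\le\sigma/\eta.\tag{3}$$

*Step 2: extra defective items keep the deficiency small.* For $\sigma\le s\le1$, let
$$B^s=y(S_{(1-\sigma,\,1-\sigma+s]}),\qquad Y^s=Z\vee B^s.$$
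Then $Y^s$ is the OR of $Y$ and a vector independent of $Y$. Write
$$\Pr(Y^s_t=1\mid Y^s_{<t})=\Pr(Y_t=1\mid Y^s_{<t})+\Pr(Y_t=0,\,Y^s_t=1\mid Y^s_{<t}).$$
Since $H(Y_t\mid Y^s_{<t})\ge H(Y_t\mid Y_{<t})$, the squared deviations of the first term from $\frac12$ have expected sum at most $\operatorname{def}(Y)/2$.

For the second term, condition on the number of points of each item in $[0,1-\sigma+s]$. This determines $Y^s$, and each point falls after time $1$ with probability at most $s$. So the second term is at most $s$. By (1),
$$\operatorname{def}(Y^s_G)\le\operatorname{def}(Y^s)\le8s^2m+o(m).\tag{4}$$

*Step 3: replace $Z$ by $Y^s$ one test at a time.* For $t\in G$, let $W^s_t$ consist of $Y^s_u$ for $u\in G$ with $u<t$, and $Z_u$ for $u\in G$ with $u>t$. Put
$$\mu_t=\Pr(Z_t=1\mid W_t^s)=\mathbb E[f_t\mid W^s_t],\qquad\rho_t=\Pr(Z_t=0,\,B^s_t=1\mid W^s_t).$$
The sum over $t$ telescopes:
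$$\frac1m\mathbb E_G\big[\operatorname{def}(Z_G)-\operatorname{def}(Y^s_G)\big]=\langle\Delta\rangle,\qquad\Delta_t=h(\mu_t+\rho_t)-h(\mu_t).\tag{5}$$
With $\lambda=-\ln\Pr(Y_t=0)$, we have $\mathbb E\rho_t\le s\lambda e^{-(1-\sigma)\lambda}\le s$.

Let $b_t=|\mu_t-\frac12|$. We use three bounds:

- $\Delta_t\le4b_t^2$, by (1);
- $\Delta_t\le6b_t\rho_t$ when $b_t\le\frac14$, by concavity of $h$;
- $\Delta_t\le h(\rho_t)\le2\sqrt{\rho_t}$, by subadditivity of $h$.

Take constants $0<\tau'<\tau\le\frac18$ and $\theta>0$, and put
$$\alpha^s_t=\Pr(\phi_t>\tau\mid W^s_t),\qquad v_t=\mathbb E\big[\phi_t\mathbf 1\{\tau'<\phi_t\le\tau\}\mid W^s_t\big],\qquad\kappa=\frac\sigma{\eta\tau^2}.$$
Then $b_t\le\tau'+v_t+\alpha^s_t$, and $\langle\alpha^s\rangle\le\kappa$ by (3).

If $\alpha_t^s>\theta$, we use the third bound. If $\alpha^s_t\le\theta$ and $b_t\le2\tau'$, the second bound gives $\Delta_t\le12\tau'\rho_t$. In the remaining case $b_t\le2(v_t+\alpha^s_t)$, and the first bound gives $\Delta_t\le32(v_t^2+\theta\alpha_t^s)$. By the Jensen and Cauchy–Schwarz inequalities,
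$$\langle\Delta\rangle\le12\tau's+32\big\langle\phi^2\mathbf 1\{\tau'<\phi\le\tau\}\big\rangle+32\theta\kappa+2\sqrt{\tfrac\kappa\theta\,\big\langle\rho\,\mathbf 1\{\alpha^s>\theta\}\big\rangle}.\tag{6}$$

*Step 4: choose $s$.* For $s\ge2\sigma$, write $B^s=B^{s/2}\vee\tilde B$. The two halves are independent and identically distributed, and $W^s_t$ is symmetric in them. Also $\tilde B$ is independent of $\alpha_t^{s/2}$. Therefore
$$\begin{aligned}
\mathbb E\big[\rho_t\mathbf 1\{\alpha^s_t>\theta\}\big]&\le2\Pr(\tilde B_t=1,\ \alpha^s_t>\theta)\\
&\le2\Pr(\tilde B_t=1)\Pr(\alpha^{s/2}_t>\tfrac\theta2)+2\Pr\big(|\alpha^s_t-\alpha^{s/2}_t|>\tfrac\theta2\big).
\end{aligned}$$
For balanced $t$ we have $\Pr(\tilde B_t=1)\le s/2$. Hence
$$\big\langle\rho\,\mathbf 1\{\alpha^s>\theta\}\big\rangle\le\frac{2s\kappa}\theta+\frac8{\theta^2}\big\langle(\alpha^s-\alpha^{s/2})^2\big\rangle+o(1).\tag{7}$$

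Now $W^s_t$ is a function of $W^{s/2}_t$ and $\tilde B$, and $\tilde B$ is independent of $(Z,B^{s/2})$. So $\alpha^s_t=\mathbb E[\alpha^{s/2}_t\mid W^s_t]$, which gives
$$\big\langle(\alpha^s-\alpha^{s/2})^2\big\rangle=\big\langle(\alpha^{s/2})^2\big\rangle-\big\langle(\alpha^s)^2\big\rangle.$$
Over $s=2\sigma,4\sigma,\dots,2^n\sigma$, these differences sum to at most $\kappa$. Choose $s$ for which the difference is at most $\kappa/n$. If $\sigma$ is small enough in terms of $n$ and $\theta$, then (7) is at most $9\kappa/(n\theta^2)+o(1)$. Combining (4)–(6),
$$\frac{\mathbb E_G\operatorname{def}(Z_G)}{\sigma m}\le8\cdot4^n\sigma+12\tau'2^n+\frac{32}\sigma\big\langle\phi^2\mathbf 1\{\tau'<\phi\le\tau\}\big\rangle+\frac1{\eta\tau^2}\Big(32\theta+\frac6{\sqrt{n\theta^3}}\Big)+o(1).\tag{8}$$

*Step 5: choose the constants.* Let $J=\lceil160/(\eta\gamma)\rceil$ and $\tau_0=\frac18$. Given $\tau_j$, choose $\theta_j$ and then $n_j$ so that the fourth term of (8), with $\tau=\tau_j$, is at most $\gamma/5$. Then choose $\tau_{j+1}<\tau_j$ with $12\tau_{j+1}2^{n_j}\le\gamma/5$.

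None of these constants depends on $\sigma$. Choose $\sigma$ so small that, for every $j<J$, Step 4 applies and $8\cdot4^{n_j}\sigma\le\gamma/5$.

The intervals $(\tau_{j+1},\tau_j]$ are disjoint. So by (3), for each $N$ there is a $j<J$ for which the third term, with $(\tau',\tau)=(\tau_{j+1},\tau_j)$, is at most $32/(\eta J)\le\gamma/5$. For this $j$, the right side of (8) is at most $4\gamma/5+o(1)$. ∎

**Theorem 11.** For noiseless tests with $K=o(N)$ and $K=N^{1-o(1)}$, and over all designs and decoders,
$$c^*=\frac1{\ln2}\ \text{ if }\ a\le\frac{\ln2}2,\qquad c^*>\frac1{\ln2}\ \text{ if }\ a>\frac{\ln2}2.$$

*Proof.* The first statement follows from Theorem 5 and Lemma 9. For the second, let $a>\frac{\ln2}2$ and suppose that a subset scheme meets the counting bound, so that (2) holds. Fix $\delta\in(0,\frac1{20})$ with $(1+4\delta)^2\frac{\ln2}2<a$. Put
$$\beta=(1+4\delta)\ln2<1,\qquad M=\lceil p^{\beta-1}\rceil,\qquad u=(1+2\delta)L/2.$$

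By (2), an item lies on average in $(1+o(1))L$ balanced tests. By Lemma 6, its average degree is $O(L\ln N)$. Let $\mathcal I$ be the set of items that lie in at most $(1+\delta)L$ balanced tests and have degree at most $\ln^3N$. Markov's inequality gives $|\mathcal I|\ge\delta N/2$.

*Many covered items.* Choose $\eta$ with $(1+\delta)\ln\frac2{1-\eta}\le(1+2\delta)\ln2$. Take $\sigma$ from Lemma 10 with $\gamma=\delta^2/10$. Define
$$S'=S_{(1-\sigma,1]}\cap\mathcal I,\qquad V_t=Z_t\mathbf 1\{t\in G\},\qquad Y'=y(S')\vee V.$$
Then $Y'\le Y$, the vector $V$ is independent of $S'$, and $K':=\mathbb E|S'|\ge(\delta\sigma/2-o(1))K$. We bound $I(S';Y')$ from both sides, without revealing $G$.

Let $\nu$ be the product Bernoulli$(\frac{1-\eta}2)$ law. It would be the law of $V$ if $Z$ were uniform. By data processing and Lemma 10, $D(P_V\|\nu)\le\gamma\sigma m$.

The unbalanced tests contribute $o(m)$ to $I(S';Y')$. On the balanced tests, we bound the mutual information by the conditional divergence from $\nu$. Each test meeting $S'$ contributes $\ln\frac2{1-\eta}$, and the other tests together contribute at most $D(P_V\|\nu)$. So, for large $N$,
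$$I(S';Y')\le K'(1+\delta)L\ln\frac2{1-\eta}+\gamma\sigma m+o(m)\le(1+3\delta)(\ln2)K'L.\tag{9}$$

Let $\mathcal L$ be the set of items covered by $Y'$ that lie in some test with at most $M$ items covered by $Y'$. This set is determined by $Y'$, and $|\mathcal L|\le mM$. Put $K''=\mathbb E|S'\cap\mathcal L|$.

A random subset of an $n$-set with mean size $k$ has entropy at most $k\ln(en/k)\le k\ln(n/K)+K$. Applying this to $S'\cap\mathcal L$ and to $S'\setminus\mathcal L$ gives
$$H(S'\mid Y')\le K''\ln\frac{mM}K+(K'-K'')L+2K.$$
Since $H(S')\ge K'L$ and $\ln(mM/K)=(1-\beta+o(1))L$, we obtain
$$I(S';Y')\ge\beta K''L-o(KL).$$
Comparing with (9) gives $K''\le\frac{1+3\delta}{1+4\delta}K'+o(K)$. Hence $\mathbb E|S'\setminus\mathcal L|=\Omega(K)$.

Every $i\in S'\setminus\mathcal L$ is defective and covered by $Y'$. So each test of $i$ contains at least $M$ other items covered by $Y'$, and these are also covered by $Y$.

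*Few private tests.* By (1) and (2), $\sum_t\mathbb E|\Pr(Y_t=1\mid Y_{<t})-\frac12|=o(m)$. We can therefore couple $Y$, one coordinate at a time, with a uniform vector $Y^\circ$ that differs from it in $o(m)$ places in expectation.

A negative test of item $i$ is of at least one of three kinds:

1. a balanced test on which $Y^\circ$ is zero;
2. a balanced test on which $Y\ne Y^\circ$;
3. a negative unbalanced test.

Balanced tests have size at most $1/p$, and every test satisfies $|t|(1-p)^{|t|}\le1/p$. Summed over all items, the last two kinds thus have expected count $o(m/p)=o(NL)$. For $i\in\mathcal I$, the count of the first kind is binomial with mean at most $(1+\delta)L/2$. So in expectation only $o(N)$ items of $\mathcal I$ have more than $u$ negative tests.

The number of private tests of $i$ given $x_i=1$ has the same law as its number of negative tests given $x_i=0$. Hence in expectation only $o(K)$ defective items of $\mathcal I$ have more than $u$ private tests.

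*Conclusion.* In expectation, $\Omega(K)$ items of $\mathcal I$ satisfy the event of Lemma 8. All but $Np^2=o(K)$ of them, in expectation, have
$$\pi_i\ge K^{-o(1)}\exp\Big(-(1+4\delta)^2\frac{\ln2}2L^2\Big)\ge K^{-1+\Omega(1)}.$$
This contradicts Lemma 7. ∎

## VI. Robust Group Testing

Now each coordinate of $y(S)$ is flipped independently with a fixed probability $q\in(0,\frac12)$, and $Y$ denotes the result. Put
$$\lambda_q=\ln\frac{1-q}q,\qquad D_q=(1-2q)\lambda_q.$$
Here the noise itself can explain the private tests of an item, so the cost of avoiding false positives is much higher. The genie argument is close to the one in [11], which concerns exact recovery at constant prevalence.

**Theorem 12.** Let $K=o(N)$ and $K=N^{1-o(1)}$, and fix $\delta\in(0,1)$. In the noisy model, a subset scheme with $(1+\delta+o(1))\,eK\ln N/D_q$ tests exists. No subset scheme has at most $(1-\delta)\,eK\ln N/D_q$ tests.

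*Proof.* *Lower bound.* Apply Lemma 6 and take $\mathcal N_i=\{i\}$. For defective $i$,
$$\frac{\pi_i}{1-\pi_i}=\frac{1-p}p\,e^{-\Lambda_i},\qquad\Lambda_i=\lambda_q\sum_{t\text{ private to }i}(2Y_t-1).$$
A test contains exactly one defective item with probability at most $(1+o(1))/e$. So the expected total number of private tests is at most $(1-\delta+o(1))K\ln N/D_q$. By Markov's inequality, in expectation $\Omega(K)$ defective items have at most $(1-\delta/2)\ln N/D_q$ private tests.

Given $S$, the private tests contribute independent bounded terms of mean $D_q$ to $\Lambda_i$. So each of these items has $\Lambda_i\le(1-\delta/3)\ln N$ with probability $1-o(1)$. In that case $\pi_i\ge K^{-1+\delta/4}$, and Lemma 7 applies.

*Upper bound.* Use Definition 2 with $w=Q=1$, but with degrees $r\sim1/p$ and $\ell\sim(1+\delta)e\ln N/D_q$. The lift still has $N^{o(1)}$ vertices, and $m\sim N\ell/r$ is as claimed.

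A test of item $j$ is positive with probability $1-q$ if $x_j=1$, and with probability $1-q-(1-2q)/e+o(1)$ if $x_j=0$. Let $\xi_{j\to t}=1$ if the fraction of positive outcomes among the other tests of $j$ exceeds the midpoint of these two limiting values. By Hoeffding's inequality, this message is wrong with probability $N^{-\Omega(1)}=o(p)$.

Call a test $t$ of $i$ *open* if $\xi_{v\to t}=0$ for all $v\in t\setminus\{i\}$. Output $i$ if
$$\Lambda=\lambda_q\sum_{t\text{ open}}(2Y_t-1)\ge(1+\delta/2)\ln N.$$
Given $x_i$, the tests of $i$ contribute independently. Except with probability $o(1)$, a test is open exactly when it contains no other defective item.

If $x_i=1$, then $\Lambda/\ln N\to1+\delta$ in probability, so $i$ is output w.h.p. If $x_i=0$, each test contributes a factor $1+o(1)$ to $\mathbb Ee^\Lambda$. Thus $\mathbb Ee^\Lambda=N^{o(1)}$, and $i$ is output with probability at most $N^{-1-\delta/2+o(1)}$. We pass to the uniform prior as in Theorem 5. ∎

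## VII. Conclusion

We studied approximate group testing without false positives for $K=o(N)$ and $K=N^{1-o(1)}$. With noiseless tests, the counting bound is attainable up to $K=Ne^{-(1+o(1))\sqrt{2\log_2N}}$, and beyond that density no design attains it. With symmetric noise, the optimal number of tests is $(e+o(1))K\ln N/D_q$, so the saving from $\log N$ to $\log\frac NK$ is lost altogether.

Two questions remain open. The first is whether the bound of Theorem 5 is tight for $a>\frac{\ln2}2$. The second is whether the same numbers of tests can be achieved with the sub-linear decoding time of [8], [9].

## References

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, 1943.

[2] M. Aldridge, O. Johnson and J. Scarlett, "Group testing: an information theory perspective," *Found. Trends Commun. Inf. Theory*, 2019.

[3] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth and P. Loick, "Optimal group testing," arXiv:1911.02287.

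[4] W. H. Bay, E. Price and J. Scarlett, "Optimal non-adaptive probabilistic group testing in general sparsity regimes," arXiv:2006.01325.

[5] J. Scarlett and V. Cevher, "How little does non-exact recovery help in group testing?" *Proc. ICASSP*, 2017.

[6] L. V. Truong, M. Aldridge and J. Scarlett, "On the all-or-nothing behavior of Bernoulli group testing," arXiv:2001.10137.

[7] J. Scarlett and V. Cevher, "Near-optimal noisy group testing via separate decoding of items," arXiv:1710.08704.

[8] K. Lee, R. Pedarsani and K. Ramchandran, "SAFFRON: a fast, efficient, and robust framework for group testing based on sparse-graph codes," arXiv:1508.04485.

[9] A. Vem, N. T. Janakiraman and K. R. Narayanan, "Group testing using left-and-right-regular sparse-graph codes," arXiv preprint, January 2017.

[10] D. McMorrow and J. Scarlett, "Optimal non-adaptive group testing with one-sided error guarantees," arXiv:2506.10374.

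[11] L. Hintze, L. Krieg, O. Scheftelowitsch and H. Zhu, "Noisy linear group testing: exact thresholds and efficient algorithms," arXiv:2411.03839.

[12] N. Alon, E. Fischer, M. Krivelevich and M. Szegedy, "Efficient testing of large graphs," *Combinatorica*, 2000.

[13] M. Aldridge, L. Baldassini and O. Johnson, "Group testing algorithms: bounds and simulations," arXiv:1306.6438.

[14] O. Johnson, M. Aldridge and J. Scarlett, "Performance of group testing algorithms with near-constant tests-per-item," arXiv:1612.07122.

[15] G. A. Margulis, "Explicit constructions of graphs without short cycles and low density codes," *Combinatorica*, 1982.
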